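\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\val}[1]{[\![{#1}]\!]}
\newcommand{\descr}[1]{(\![{#1}]\!)}
\newcommand{\bd}{\blacklozenge}
\newcommand{\bb}{\blacksquare}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\inc}{\operatorname{inc}}
\newcommand{\FALC}{$\mathrm{LE}$-$\mathcal{FALC}$}
\newcommand{\ALC}{$\mathrm{LE}$-$\mathcal{ALC}$}

\title{A Short Analysis of the Tableaux Algorithm for\\ Fuzzy Lattice-based Description Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
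Ding and Manoorkar recently introduced the description logic \FALC{} of fuzzy formal concepts, with a tableaux algorithm for ABox consistency. We give a short, self-contained proof that this algorithm is sound and complete and runs in polynomial time, with operations on truth degrees counted at unit cost. Completeness and termination both come from one observation: the expansion rules are valid in every graded preorder with meets, joins and adjoint operators. The time bound holds for every order of rule application if the algebra of degrees is a fixed finite algebra or a chain. For an arbitrary complete Heyting algebra it holds for the breadth-first order, and an example shows that the order cannot be left free in that generality.
\end{abstract}

\section{Introduction}

Description logics are languages for stating facts about individuals and concepts and for reasoning with those facts. The logic \ALC{} of van der Berg et al.~\cite{crisp} takes its concepts from Formal Concept Analysis, so that they form a lattice which need not be distributive. Ding and Manoorkar~\cite{DM} extended it to the logic \FALC{}, in which facts hold to a degree in a Heyting algebra $\HH$. Their main theorem is that a non-branching tableaux algorithm decides the consistency of \FALC{} ABoxes in polynomial time.

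The proof in~\cite{DM} consists of three separate arguments. Termination is imported from the crisp case, where it rests on an induction over several measures of modal depth \cite[Section~4.1]{crisp}. Soundness uses an induction that treats both the extension and the intension of each concept. Completeness uses an enlargement of a given model by new objects and features, to which all the relations have to be extended.

In this paper, we prove the theorem for the same expansion rules by reading every ABox term as a graded inequality. The rules then express only reflexivity, transitivity, the laws of meets and joins, and adjunction (Lemma~\ref{lem:valid}). Applied to the concept lattice of a given model, this yields completeness without changing the model. Applied to a lattice of families of languages, it yields the polynomial bound without any depth measure. For soundness we keep the model of~\cite{DM}, but check at the outset that every concept of the tableau defines a formal concept. Each connective then needs a single line.

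Reading generated names as concepts is suggested in a footnote of~\cite{DM}. Manoorkar and Wang \cite[Section~3.1]{MW} use this reading, under the name \emph{concept companions}, for query answering in the crisp case, and Lemma~\ref{lem:valid} is an abstract graded form of one direction of their Lemma~1. The main new step here is to derive termination from it. The graded order on fuzzy concepts is due to B\v{e}lohl\'avek~\cite{Bel}, and the description of concepts by words of role names goes back to Nebel~\cite{Nebel}. Our bound on the number of breadth-first rounds is a variant of a known convergence property of Datalog over semirings \cite[Theorem~1.2]{Datalog}. No result of these papers is assumed below.

Two points in the statement of~\cite{DM} need care. For some infinite $\HH$ a poor order of rule application takes exponential time, so for general $\HH$ we specify an order. Also, an assertion $0\not\leq t$ must count as a clash. Remark~\ref{rem:conventions} shows that the statement fails without these provisions.

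\paragraph{Structure of the paper.} Section~\ref{sec:prelim} recalls the logic. Section~\ref{sec:tableau} presents the algorithm and bounds its running time. Sections~\ref{sec:sound} and~\ref{sec:complete} prove soundness and completeness, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

In this section, we fix the semantics and the syntax, following~\cite{DM}.

\subsection{Many-valued polarity-based semantics}

Fix a complete Heyting algebra $\HH$. (Complete distributivity, assumed in~\cite{DM}, will not be needed.) For $f,f'\in\HH^Y$, the degree to which $f$ is included in $f'$ is $\inc(f,f')=\bigwedge_{y\in Y}(f(y)\to f'(y))$. For a relation $J:Y\times Z\to\HH$ and for $f\in\HH^Y$, $g\in\HH^Z$, put
\[
J^{(0)}[g](y)=\inc(g,J(y,\cdot)),\qquad J^{(1)}[f](z)=\inc(f,J(\cdot,z)).
\]
Then
\begin{equation}\label{eq:galois}
\inc(f,J^{(0)}[g])=\bigwedge_{y,z}\big((f(y)\wedge g(z))\to J(y,z)\big)=\inc(g,J^{(1)}[f]).
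\end{equation}
We write $\{\alpha/y\}$ for the map with value $\alpha$ at $y$ and $0$ elsewhere.

An \emph{$\HH$-valued formal context} consists of non-empty sets $A$ of objects and $X$ of features and a relation $I:A\times X\to\HH$. Write $f^\uparrow=I^{(1)}[f]$ and $g^\downarrow=I^{(0)}[g]$. Maps of the form $f^\uparrow$ or $g^\downarrow$ are \emph{stable}. As for any Galois connection, pointwise meets of stable maps are stable. A \emph{formal concept} is a pair $c=(\val c,\descr c)$ with $\val c^\uparrow=\descr c$ and $\descr c^\downarrow=\val c$. It is determined by its \emph{extension} $\val c$, and also by its \emph{intension} $\descr c$. Every stable map is the extension or the intension of a formal concept.

An \emph{enriched} context has in addition relations $R_\Box:A\times X\to\HH$ and $R_\Diamond:X\times A\to\HH$, where $\Box$ and $\Diamond$ range over finite sets of \emph{boxes} and \emph{diamonds}. Each such relation $R$ must be \emph{$I$-compatible}: all maps $R^{(0)}[\{\alpha/z\}]$ and $R^{(1)}[\{\alpha/y\}]$ are stable. The operations on formal concepts are given by
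\[
\val{c\wedge d}=\val c\wedge\val d,\quad \descr{c\vee d}=\descr c\wedge\descr d,\quad
\val{\Box c}=R_\Box^{(0)}[\descr c],\quad \descr{\Diamond c}=R_\Diamond^{(0)}[\val c].
\]

\subsection{Description logic \FALC}

\emph{Concepts} are built from primitive concepts $D$ by
\[
C::=D\mid C\wedge C\mid C\vee C\mid\Box C\mid\Diamond C,
\]
where $\Box C$ and $\Diamond C$ abbreviate $[R_\Box]C$ and $\langle R_\Diamond\rangle C$. For an object name $b$ and a feature name $y$, the \emph{terms} are
\[
b:C,\qquad y::C,\qquad I(b,y),\qquad R_\Box(b,y),\qquad R_\Diamond(y,b).
\]
An \emph{ABox} is a finite set of \emph{positive} assertions $\alpha\leq t$ and \emph{negative} assertions $\alpha\not\leq t$, where $t$ is a term and $\alpha\in\HH$.

An \emph{interpretation} $\cM$ consists of an enriched context, an object or feature for each name, and a formal concept for each primitive concept. The operations above then define $C^\cM$ for every $C$. The value $v^\cM(t)$ is $\val{C^\cM}(b^\cM)$ for $b:C$, it is $\descr{C^\cM}(y^\cM)$ for $y::C$, and it is the value of the relevant relation for the other terms. The assertion $\alpha\leq t$ holds if $\alpha\leq v^\cM(t)$, and $\alpha\not\leq t$ holds otherwise. An ABox is \emph{consistent} if it has a \emph{model}, that is, an interpretation in which all its assertions hold.

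The \emph{size} of an ABox is its number of symbols. As in~\cite{DM}, meets, joins and comparisons in $\HH$ count as single steps.

\section{Tableaux algorithm for checking consistency of ABoxes}\label{sec:tableau}

Fix an input ABox $\cA$ of size $n$. The algorithm generates fresh object names $a_C$, $\bd b$, $\Diamond b$ and fresh feature names $x_C$, $\Box y$, $\bb y$. There is one symbol $\bd$ for each box and one symbol $\bb$ for each diamond. The only identifications among names are $\Diamond a_C=a_{\Diamond C}$ and $\Box x_C=x_{\Box C}$. A concept \emph{occurs} in an ABox if it is a subconcept of a concept in one of its assertions. The rules of~\cite{DM} are as follows, where side conditions refer to the current ABox.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{lrcl}
\text{creation} & C\text{ occurs} &\Longrightarrow& 1\leq a_C:C,\ \ 1\leq x_C::C\\
\text{basic} & \alpha\leq b:C,\ \ \beta\leq y::C &\Longrightarrow& \alpha\wedge\beta\leq I(b,y)\\
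\wedge_A & \alpha\leq b:C_1\wedge C_2 &\Longrightarrow& \alpha\leq b:C_1,\ \ \alpha\leq b:C_2\\
\vee_X & \alpha\leq y::C_1\vee C_2 &\Longrightarrow& \alpha\leq y::C_1,\ \ \alpha\leq y::C_2\\
\wedge_A^{-1} & \alpha\leq b:C_1,\ \ \beta\leq b:C_2 &\Longrightarrow& \alpha\wedge\beta\leq b:C_1\wedge C_2\\
\vee_X^{-1} & \alpha\leq y::C_1,\ \ \beta\leq y::C_2 &\Longrightarrow& \alpha\wedge\beta\leq y::C_1\vee C_2\\
\Box & \alpha\leq b:\Box C,\ \ \beta\leq y::C &\Longrightarrow& \alpha\wedge\beta\leq R_\Box(b,y)\\
\Diamond & \alpha\leq y::\Diamond C,\ \ \beta\leq b:C &\Longrightarrow& \alpha\wedge\beta\leq R_\Diamond(y,b)\\
\text{adjunction} & \alpha\leq R_\Box(b,y) &\Longrightarrow& \alpha\leq I(\bd b,y),\ \ \alpha\leq I(b,\Box y)\\
 & \alpha\leq R_\Diamond(y,b) &\Longrightarrow& \alpha\leq I(\Diamond b,y),\ \ \alpha\leq I(b,\bb y)\\
\text{compatibility} & \alpha\leq I(\bd b,y)\text{ or }\alpha\leq I(b,\Box y) &\Longrightarrow& \alpha\leq R_\Box(b,y)\\
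 & \alpha\leq I(\Diamond b,y)\text{ or }\alpha\leq I(b,\bb y) &\Longrightarrow& \alpha\leq R_\Diamond(y,b)\\
\text{appending} & \alpha\leq I(b,x_C) &\Longrightarrow& \alpha\leq b:C\\
 & \alpha\leq I(a_C,y) &\Longrightarrow& \alpha\leq y::C\\
\text{negative} & \alpha\not\leq b:C &\Longrightarrow& \alpha\not\leq I(b,x_C)\\
 & \alpha\not\leq y::C &\Longrightarrow& \alpha\not\leq I(a_C,y)\\
MV_\vee & \alpha\leq t,\ \ \beta\leq t &\Longrightarrow& \alpha\vee\beta\leq t
\end{array}
\]
Rule $\wedge_A^{-1}$ (resp.~$\vee_X^{-1}$) has the side condition that $C_1\wedge C_2$ (resp.~$C_1\vee C_2$) occurs. An application of a rule must add at least one new assertion. An \emph{expansion} of $\cA$ is an ABox $\cB$ obtained from $\cA$ by finitely many applications. For a term $t$, put
\[
v_\cB(t)=\bigvee\{\alpha\mid(\alpha\leq t)\in\cB\}.
\]
A \emph{clash} is a pair $\beta\leq t$, $\alpha\not\leq t$ with $\alpha\leq\beta$, or a single assertion $0\not\leq t$. We call $\cB$ \emph{saturated} if every new assertion that a rule could add has the form $\alpha\leq t$, where $\cB$ already contains some $\beta\leq t$ with $\alpha\leq\beta$.

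\begin{algo}\label{alg}
Start with $\cA$ and repeat the following. If the current ABox has a clash, answer ``inconsistent''. Otherwise, if it is saturated, answer ``consistent''. Otherwise, apply a rule.
\end{algo}

Our proofs of finiteness and correctness also cover runs that continue past saturation until no rule applies, and so does the time bound for finite algebras and chains.

The \emph{breadth-first run} is the following. To \emph{merge} is to use $MV_\vee$ to obtain $v_\cB(t)\leq t$ for each term $t$ of a positive assertion. First apply the negative rules and merge. Then proceed in rounds. In a round that starts with $\cB$, apply all instances of rules other than $MV_\vee$ that are available in $\cB$ and whose premises have the form $v_\cB(t)\leq t$, and then merge.

\begin{remark}\label{rem:conventions}
Let $\HH$ be the powerset of $\mathbb N$, which is completely distributive, and let $\cA$ consist of $\{i\}\leq I(a,x)$ for $i=1,\dots,k$. Rule $MV_\vee$ can produce the other non-empty subsets of $\{1,\dots,k\}$ in order of cardinality. This takes $2^k-k-1$ steps, and no degree added is below an earlier one. So for general $\HH$ no polynomial bounds all runs. Next, the ABox $\{0\not\leq I(a,x)\}$ is inconsistent although no rule applies to it. This is the reason for the second kind of clash, which is not listed in~\cite{DM}.
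\end{remark}

\subsection{Terms as graded inequalities}

\begin{definition}
A \emph{graded algebra} is a set $L$ with binary operations $\wedge,\vee$, unary operations $\Box,\bd$ for each box and $\Diamond,\bb$ for each diamond, and a map $S:L\times L\to\HH$ such that
\begin{align}
S(c,c)&=1, & S(c,d)\wedge S(d,e)&\leq S(c,e),\tag{S1}\\
S(c,d\wedge e)&=S(c,d)\wedge S(c,e), & S(c\vee d,e)&=S(c,e)\wedge S(d,e),\tag{S2}\\
S(\bd c,d)&=S(c,\Box d), & S(\Diamond c,d)&=S(c,\bb d).\tag{S3}
\end{align}
\end{definition}

An \emph{expression} is a concept or a name, where both $a_C$ and $x_C$ are read as $C$. This respects the identifications among names. A \emph{valuation} assigns elements of $L$ to the primitive concepts and to the names of $\cA$. Every expression then denotes an element of $L$, for which we use the same symbol. Terms receive the values
\begin{gather*}
|b:C|=S(b,C),\qquad |y::C|=S(C,y),\qquad |I(b,y)|=S(b,y),\\
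|R_\Box(b,y)|=S(b,\Box y),\qquad |R_\Diamond(y,b)|=S(\Diamond b,y).
\end{gather*}
We call $\alpha\leq t$ \emph{true} if $\alpha\leq|t|$, and $\alpha\not\leq t$ true otherwise.

\begin{lemma}\label{lem:valid}
Under any valuation in a graded algebra, a rule with true premises has true conclusions, whether or not its side condition holds.
\end{lemma}
\begin{proof}
The creation and basic rules follow from (S1), and the four rules for $\wedge$ and $\vee$ from (S2). In the adjunction, compatibility, appending and negative rules, all the terms involved have the same value, by definition or by (S3). Rule $MV_\vee$ is clear. The rules $\Box$ and $\Diamond$ follow from
\begin{align*}
S(b,\Box C)\wedge S(C,y)&=S(\bd b,C)\wedge S(C,y)\leq S(\bd b,y)=S(b,\Box y),\\
S(b,C)\wedge S(\Diamond C,y)&=S(b,C)\wedge S(C,\bb y)\leq S(b,\bb y)=S(\Diamond b,y).\qedhere
\end{align*}
\end{proof}

\subsection{Termination}

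The adjunction rules can stack operators in front of names and, through the identifications, in front of concepts. We show that the stacks can only spell words already present in $\cA$.

Let $\Sigma$ be the set of boxes and diamonds used in $\cA$; no rule introduces any other. Let $W\subseteq\Sigma^*$ consist of the empty word $\varepsilon$, the letters of $\Sigma$, and the words of modal operators read along downward paths between nodes in the syntax trees of the concepts of $\cA$. Then $W$ is closed under prefixes and suffixes, and $|W|=O(n^2)$.

\begin{lemma}\label{lem:count}
Every expansion $\cB$ of $\cA$ involves $O(n|W|^3)$ names and concepts, each of length $O(n)$.
\end{lemma}
\begin{proof}
\emph{The algebra.} Let $L$ be the complete lattice of upward closed families of languages $K\subseteq\Sigma^*$, ordered by inclusion. For a word $u$ and $c\in L$, put
\[
u^{-1}K=\{w\mid uw\in K\},\qquad uc=\{K\mid u^{-1}K\in c\},\qquad [u]=\{K\mid u\in K\}.
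\]
Then $u(wc)=(uw)c$ and $u[w]=[uw]$. The maps $c\mapsto\Box c$ and $c\mapsto\Diamond c$ preserve all unions and intersections. So $\Box$ has a left adjoint $\bd$, and $\Diamond$ has a right adjoint $\bb$. With $S$ the characteristic function of inclusion, $L$ is a graded algebra over $\{0,1\}$.

Send every primitive concept to $[\varepsilon]$, every object name of $\cA$ to $P=\bigcap_{w\in W}[w]$, and every feature name of $\cA$ to $Q=\bigcup_{w\in W}[w]$. A concept $C$ occurring in $\cA$ denotes a combination, by $\cap$ and $\cup$, of families $[w]$ with $w\in W$. Hence
\[
P\subseteq C\subseteq Q,\qquad P\subseteq Q,\qquad P\subseteq\Box[\varepsilon]\subseteq\Box Q,\qquad \Diamond P\subseteq\Diamond[\varepsilon]\subseteq Q,
\]
so every term of $\cA$ has value $1$. Replacing all degrees by $1$ turns an instance of a rule for positive assertions into an instance of the same rule. By Lemma~\ref{lem:valid}, the term of every positive assertion of $\cB$ therefore has value $1$.

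\smallskip
\emph{The invariant.} Let $E$ be the set of words that begin with a diamond, and put
\[
U=E\cup W,\qquad V=E\setminus W.
\]
Since $W$ is closed under suffixes, we have $\Box^{-1}U\subseteq U$ and $V\subseteq\Diamond^{-1}V$. Moreover $\Box^{-1}V=\emptyset$ and $\Diamond^{-1}U=\Sigma^*$. So for $K\in\{U,V\}$ and every $c\in L$,
\begin{equation}\label{eq:refl}
K\in\Box c\ \Rightarrow\ K\in c\ \Rightarrow\ K\in\Diamond c.
\end{equation}
Say that $c$ \emph{separates} if $U\in c$ and $V\notin c$. In that case $\Sigma^*\in c$ and $\emptyset\notin c$. We claim that all expressions of $\cB$, subexpressions included, separate.

Those of $\cA$ do, since they lie between $P$ and $Q$. New expressions arise only from the adjunction rules, which put one operator in front of old expressions $b$ and $y$. Let $K\in\{U,V\}$. If the premise has term $R_\Box(b,y)$, then $b\subseteq\Box y$ and $\bd b\subseteq y$, so \eqref{eq:refl} gives
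\[
K\in b\Rightarrow K\in\Box y\Rightarrow K\in y,\qquad
K\in b\Rightarrow K\in\Box\bd b\Rightarrow K\in\bd b\Rightarrow K\in y.
\]
If it has term $R_\Diamond(y,b)$, then $\Diamond b\subseteq y$ and $b\subseteq\bb y$, so
\[
K\in b\Rightarrow K\in\Diamond b\Rightarrow K\in y,\qquad
K\in b\Rightarrow K\in\bb y\Rightarrow K\in\Diamond\bb y\Rightarrow K\in y.
\]
As $U\in b$ and $V\notin y$, each new expression separates. This proves the claim.

\smallskip
\emph{The count.} If $uc$ separates, then $u^{-1}U\neq u^{-1}V$. Since $U$ and $V$ differ exactly on $W$, the word $u$ is a prefix of a word of $W$, and so $u\in W$. Every concept of $\cB$ has the form $uC$ with $C$ occurring in $\cA$. Thus there are $O(n|W|)$ concepts.

If $c$ and $d$ separate, then $E\in\Diamond c$ and $E\notin\Box d$, so $\Diamond c\not\subseteq\Box d$. Hence no positive assertion has term $R_\Box(\Diamond b,y)$ or $R_\Diamond(\Box y,b)$, and no expression $\bd\Diamond b$ or $\bb\Box y$ is ever formed. Every name therefore has the form $ue'$, with $u\in\Sigma^*$ and
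\[
e'=\bd_k\cdots\bd_1e\qquad\text{or}\qquad e'=\bb_k\cdots\bb_1e,
\]
where $e$ is a name of $\cA$ or a concept of $\cB$. We know that $u\in W$. Suppose $k\geq1$.

In the first case let $s=\Box_1\cdots\Box_k$ be the corresponding word of boxes. Adjunction gives $e\subseteq se'$, so $s^{-1}U\in e'$ and $s^{-1}U\neq\emptyset$. As $s$ begins with a box, this forces $s\in W$. In the second case let $s=\Diamond_1\cdots\Diamond_k$. Then $se'\subseteq e$, so $s^{-1}V\notin e'$ and $s^{-1}V\neq\Sigma^*$. As $s$ begins with a diamond, again $s\in W$. So an object or feature name is determined by $e$ and two words $u,s\in W$.
\end{proof}

\begin{theorem}[Termination]\label{thm:term}
Every sequence of rule applications starting from $\cA$ is finite. The breadth-first run of Algorithm~\ref{alg} takes time polynomial in $n$. If $\HH$ is a fixed finite algebra or a chain, then so does every run.
\end{theorem}
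\begin{proof}
By Lemma~\ref{lem:count}, an expansion has at most $N$ terms, where $N$ is polynomial in $n$. Its degrees lie in the sublattice $\HH_0$ generated by $0$, $1$ and the degrees of $\cA$, which is finite by distributivity. So there are at most $2N|\HH_0|$ applications. This is polynomial if $\HH$ is a fixed finite algebra, and also if $\HH$ is a chain, since then $|\HH_0|\leq n+2$. Finding an application and testing for a clash or for saturation take time polynomial in the size of the current ABox.

For general $\HH$, a breadth-first round makes polynomially many applications, so it remains to bound the number of rounds. Let $T_k$ be the set of terms of positive assertions after $k$ rounds, and let $v_k$ be the map $v_\cB$ at that time. For a prime filter $p$ of $\HH_0$, let $T_k^p=\{t\in T_k\mid v_k(t)\in p\}$. A meet lies in $p$ iff both its arguments do, and a join lies in $p$ iff one of them does. Hence $(T_{k+1},T_{k+1}^p)$ is a function of $(T_k,T_k^p)$, and this function does not depend on $k$. Both sets increase with $k$, so the pair is constant from $k=2N$ on. Prime filters separate the elements of a finite distributive lattice, so $T_{2N+1}=T_{2N}$ and $v_{2N+1}=v_{2N}$. The rules are monotone in the degrees of their premises, so the ABox is saturated after $2N$ rounds.
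\end{proof}

\section{Soundness of the tableaux algorithm}\label{sec:sound}

Let $\cB$ be a saturated expansion of $\cA$, and write $v=v_\cB$. By saturation under $MV_\vee$, the assertion $v(t)\leq t$ belongs to $\cB$ whenever $t$ is the term of a positive assertion. Each rule for positive assertions therefore becomes an inequality for $v$. For instance, the basic rule gives $v(b:C)\wedge v(y::C)\leq v(I(b,y))$. If a premise is absent, the left side is $0$ and the inequality still holds.

Let $A$ and $X$ be the sets of object and feature names of $\cB$, each with one extra element, $a_\top$ and $x_\bot$ respectively. Define $I$, $R_\Box$ and $R_\Diamond$ on these sets by the values of $v$. In particular, they are $0$ at the extra elements. For $C$ occurring in $\cB$, put
\[
f_C(b)=v(b:C),\qquad g_C(y)=v(y::C).
\]

\begin{lemma}\label{lem:context}
The relations $R_\Box$ and $R_\Diamond$ are $I$-compatible, and $(f_C,g_C)$ is a formal concept for every $C$ occurring in $\cB$.
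\end{lemma}
\begin{proof}
The adjunction and compatibility rules give $R_\Box(\cdot,y)=I(\cdot,y')$, where $y'=\Box y$ if this name is in $X$ and $y'=x_\bot$ otherwise. So $R_\Box^{(0)}[\{\alpha/y\}]=\{\alpha/y'\}^\downarrow$ is stable. The other three conditions follow in the same way from the names $\bd b$, $\Diamond b$ and $\bb y$.

The creation rule gives $f_C(a_C)=g_C(x_C)=1$. With the basic and appending rules, we get
\[
f_C\leq g_C^\downarrow\leq I(\cdot,x_C)\leq f_C,\qquad g_C\leq f_C^\uparrow\leq I(a_C,\cdot)\leq g_C.\qedhere
\]
\end{proof}

Let $\cM$ interpret each name of $\cB$ by itself, and each primitive concept $D$ occurring in $\cB$ by $(f_D,g_D)$. Other names and primitive concepts are interpreted arbitrarily.

\begin{theorem}[Soundness]\label{thm:sound}
If the saturated expansion $\cB$ has no clash, then $\cM$ is a model of $\cB$, and hence of $\cA$.
\end{theorem}
\begin{proof}
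We show by induction that $C^\cM=(f_C,g_C)$ for every $C$ occurring in $\cB$. Both sides are formal concepts, so it suffices to compare one component. The rules for $\wedge$ and $\vee$ give $f_{C_1\wedge C_2}=f_{C_1}\wedge f_{C_2}$ and $g_{C_1\vee C_2}=g_{C_1}\wedge g_{C_2}$. The modal, creation, adjunction and appending rules, in this order, give
\begin{gather*}
f_{\Box C}\leq R_\Box^{(0)}[g_C]\leq R_\Box(\cdot,x_C)\leq I(\cdot,x_{\Box C})\leq f_{\Box C},\\
g_{\Diamond C}\leq R_\Diamond^{(0)}[f_C]\leq R_\Diamond(\cdot,a_C)\leq I(a_{\Diamond C},\cdot)\leq g_{\Diamond C}.
\end{gather*}
This completes the induction. So $v^\cM(t)=v(t)$ for every term $t$ of $\cB$, and all positive assertions hold. If a negative assertion $\alpha\not\leq t$ failed, we would have $\alpha\leq v(t)$. Then either $\alpha=0$ or $(v(t)\leq t)\in\cB$, and in both cases $\cB$ has a clash.
\end{proof}

\section{Completeness of the tableaux algorithm}\label{sec:complete}

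We now apply Lemma~\ref{lem:valid} a second time, to the formal concepts of a model.

\begin{theorem}[Completeness]\label{thm:complete}
If $\cA$ is consistent, then every expansion of $\cA$ is free of clashes and consistent.
\end{theorem}
\begin{proof}
Let $\cM$ be any model of $\cA$, and let $L$ be its set of formal concepts. Put
\[
S(c,d)=\inc(\val c,\val d)=\inc(\descr d,\descr c),
\]
where the second equality is \eqref{eq:galois} for $I$. The two forms of $S$ give (S1) and (S2). Define $\bd$ and $\bb$ by
\[
\descr{\bd c}=R_\Box^{(1)}[\val c],\qquad \val{\bb c}=R_\Diamond^{(1)}[\descr c].
\]
These maps are stable by $I$-compatibility, because $R^{(1)}[f]=\bigwedge_yR^{(1)}[\{f(y)/y\}]$. Now (S3) is \eqref{eq:galois} for $R_\Box$ and for $R_\Diamond$. So $L$ is a graded algebra.

For an object $a$, let $\mathbf a$ be the formal concept with intension $I(a,\cdot)$. For a feature $x$, let $\mathbf x$ be the one with extension $I(\cdot,x)$. Then
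\[
S(\mathbf a,c)=\descr c^\downarrow(a)=\val c(a),\qquad S(c,\mathbf x)=\val c^\uparrow(x)=\descr c(x),\qquad S(\mathbf a,\mathbf x)=I(a,x).
\]
By $I$-compatibility, there are $r,r'\in L$ with $\descr r=R_\Box(a,\cdot)$ and $\val{r'}=R_\Diamond(x,\cdot)$. Hence
\begin{gather*}
S(\mathbf a,\Box\mathbf x)=\val{\Box\mathbf x}(a)=\inc(\descr{\mathbf x},\descr r)=S(r,\mathbf x)=R_\Box(a,x),\\
S(\Diamond\mathbf a,\mathbf x)=\descr{\Diamond\mathbf a}(x)=\inc(\val{\mathbf a},\val{r'})=S(\mathbf a,r')=R_\Diamond(x,a).
\end{gather*}
Send each primitive concept $D$ to $D^\cM$, and each name of $\cA$ that denotes $a$ (resp.~$x$) to $\mathbf a$ (resp.~$\mathbf x$). The equalities above say that $|t|=v^\cM(t)$ for every term $t$ of $\cA$. So all assertions of $\cA$ are true, and by Lemma~\ref{lem:valid} so are those of every expansion. A set of true assertions has no clash.

Finally, every expansion extends to a saturated one by Theorem~\ref{thm:term}, and that one has a model by Theorem~\ref{thm:sound}.
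\end{proof}

Theorems~\ref{thm:term}--\ref{thm:complete} together give the main result.

\begin{theorem}\label{thm:main}
Let $\HH$ be a complete Heyting algebra and $\cA$ an \FALC{} ABox. Every run of Algorithm~\ref{alg} on $\cA$ terminates, and it answers ``consistent'' if and only if $\cA$ is consistent. With operations in $\HH$ at unit cost, the breadth-first run takes time polynomial in the size of $\cA$. If $\HH$ is a fixed finite algebra or a chain, then every run does.
\end{theorem}

The two consequences drawn in~\cite{DM} follow as well.

\begin{corollary}[Finite Model Property]
Every consistent ABox has a model with polynomially many objects and features.
\end{corollary}
\begin{proof}
Take the model of Section~\ref{sec:sound}. Lemma~\ref{lem:count} bounds its size.
\end{proof}

\begin{corollary}
With operations in $\HH$ at unit cost, the consistency of an ABox together with an acyclic TBox of definitions $D\equiv C$ is decidable in exponential time.
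\end{corollary}
\begin{proof}
Replace defined concepts in the ABox by their definitions until none remains. The result has at most exponential size, and every model of the knowledge base satisfies it. Conversely, a model of the result becomes a model of the knowledge base once each defined concept is interpreted by its unraveled definition. Now apply Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusions and future directions}\label{sec:concl}

We have derived the completeness and the polynomial bound for the tableaux algorithm of~\cite{DM} from the validity of its rules in graded algebras. Two extensions proposed in~\cite{DM} lie outside this argument.

\smallskip
\noindent\textit{Top and bottom concepts.} In the algebra of Lemma~\ref{lem:count}, the elements $\top$ and $\bot$ do not separate. Adding them to the language would call for another invariant or for different rules.

\smallskip
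\noindent\textit{Cyclic TBoxes and RBox axioms.} Lemma~\ref{lem:count} uses a valuation that makes all the positive input true, and further axioms may fail under it. It would be useful to know for which axioms a similar valuation exists.

\end{document}
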